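\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\T}{\mathsf{T}}
\newcommand{\suff}{\succcurlyeq}
\newcommand{\sampm}{\mathsf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Blackwell Sufficiency and Partial Information Decomposition\\for Gaussian Channels with Non-Gaussian Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Blackwellian partial information decomposition (PID), a source has no unique information about a message exactly when it can be simulated from the other source. For jointly Gaussian vectors, Venkatesh and Schamberg~\cite{vs} characterized this situation by a positive semidefinite criterion. We keep the sources linear in the message, with nonsingular Gaussian noise, but let the message have any distribution. We show that the criterion, restricted to the directions in which the message varies, remains exact whenever the support of the message has a geometric property that we call \emph{covering}. This includes every message with a density, with independent coordinates, or of dimension at most two. For a class of supports containing all uniformly discrete sets and all finite unions of convex sets, covering is also \emph{necessary}. In particular, the criterion can fail for a message with four values. For finite alphabets we find the condition that replaces it: simulation is possible at all sufficiently large gains if and only if the same quadratic form is non-negative on an explicit union of cones. Deciding whether it is possible at a given gain is coNP-hard.
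\end{abstract}

\section{Introduction}

A bivariate partial information decomposition (PID) divides the information that two sources $X$ and $Y$ carry about a message $M$ into unique, redundant and synergistic parts~\cite{wb}. Several definitions~\cite{broja,banerjee} agree on when the unique part of $Y$ vanishes: this happens when $X$ is \emph{Blackwell sufficient} for $Y$, meaning that an observer of $X$ can generate a statistical copy of $Y$ without knowing $M$. For example, if $X$ and $Y$ both equal $M$ plus white Gaussian noise and $Y$ is noisier, the observer simply adds more noise to $X$. Whenever one source is sufficient for the other, the whole decomposition is determined by three mutual informations.

Barrett~\cite{barrett} obtained this reduction for jointly Gaussian variables with scalar $M$. Venkatesh and Schamberg~\cite{vs} treated Gaussian vectors, where sufficiency amounts to a matrix inequality. In the language of linear normal experiments, that inequality goes back to Hansen and Torgersen~\cite{ht}. The PID of~\cite{broja} has since been shown to have a Gaussian optimizer~\cite{zhao} and a closed form~\cite{sheelo,kolchinsky} on jointly Gaussian vectors. Outside this setting, Goswami and Merkley~\cite{gm} extend Barrett's result to further systems with scalar messages, and Kolchinsky~\cite[Thm.~1]{kolchinsky} extends the matrix criterion to sources whose \emph{posteriors} are Gaussian with constant covariance. These results do not cover a common situation, in which the noise is Gaussian but the message is a class label, a codeword, or a vector from a fixed list of stimuli.

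This paper makes two main contributions for linear Gaussian channels with non-Gaussian messages.
(1)~In Section~\ref{sec_when}, we give a geometric condition on the support of $M$ under which the matrix criterion is exact. We prove that the condition is necessary for all \emph{tame} supports, which include finite alphabets, subsets of lattices and finite unions of convex sets. Necessity requires exact simulations that no linear Gaussian processing can achieve.
(2)~In Section~\ref{sec_finite}, we characterize sufficiency for every finite alphabet when the common gain of the two channels is large enough, and we show that the problem at a given gain is coNP-hard.
Section~\ref{sec_examples} gives examples, and Section~\ref{sec_summary} describes what remains open.

\section{Introduction to Blackwell Sufficiency and the Gaussian Criterion}

Let $M$ be a random vector in $\R^{d_M}$ with closed support $\sampm$. Throughout the paper,
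\begin{equation}\label{eq_model}
P_{X|M=m}=\mathcal N(H_Xm,\Sigma_{X|M}),\qquad P_{Y|M=m}=\mathcal N(H_Ym,\Sigma_{Y|M}),
\end{equation}
where the noise covariances are nonsingular and do not depend on $m$. The dependence between $X$ and $Y$ given $M$ is arbitrary. Norms are Euclidean unless indicated, and logarithms are natural. Put
\[
\Lambda:=H_X^\T\Sigma_{X|M}^{-1}H_X-H_Y^\T\Sigma_{Y|M}^{-1}H_Y .
\]

\begin{definition}[Blackwell sufficiency~\cite{blackwell}]\label{def_bs}
We write $X\suff_M Y$ if there is a Markov kernel $K$ such that $K\circ P_{X|M=m}=P_{Y|M=m}$ for all $m\in\sampm$.
\end{definition}

Both sides are continuous in $m$ in total variation, so requiring equality only for $P_M$-almost every $m$ gives the same relation.

When $I(M;(X,Y))$ is finite, a PID writes it as a sum of non-negative terms $UI_X+UI_Y+RI+SI$, with $I(M;X)=UI_X+RI$ and $I(M;Y)=UI_Y+RI$. The \emph{MMI-PID}~\cite{barrett} is the one with $RI=\min\{I(M;X),I(M;Y)\}$.

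\begin{definition}[Blackwellian PID~\cite{vs}]
A PID is Blackwellian if $UI_Y=0\Leftrightarrow X\suff_M Y$ and $UI_X=0\Leftrightarrow Y\suff_M X$.
\end{definition}

\begin{remark}\label{rem_mmi}
Every PID satisfies $\min\{I(M;X),I(M;Y)\}-RI=\min\{UI_X,UI_Y\}$. Hence a Blackwellian PID equals the MMI-PID exactly when one source is sufficient for the other.
\end{remark}

\begin{theorem}[Hansen and Torgersen~\cite{ht}; Venkatesh and Schamberg~\cite{vs}]\label{thm_old}
If $M$ is Gaussian with nonsingular covariance, then $X\suff_M Y$ if and only if $\Lambda$ is positive semidefinite.
\end{theorem}

\begin{remark}
Definition~\ref{def_bs} involves $P_M$ only through its support. Theorem~\ref{thm_old} therefore applies at once when $\sampm=\R^{d_M}$, and our concern is with smaller supports. Whitening a source does not affect sufficiency. Unless stated otherwise, we take $\Sigma_{X|M}=I$ and $\Sigma_{Y|M}=I$, so that $v^\T\Lambda v=\|H_Xv\|^2-\|H_Yv\|^2$.
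\end{remark}

\section{Main Results}

The message varies only along the subspace $L:=\operatorname{span}\{m'-m:m,m'\in\sampm\}$. The natural form of the Gaussian criterion is thus
\begin{equation}\label{eq_psd}
v^\T\Lambda v\ge0\qquad\text{for all }v\in L.
\end{equation}
This condition always implies $X\suff_M Y$. The converse can fail, even when $M$ has identity covariance.

\begin{proof}[Counterexample]
Let $M_1,M_2$ be independent uniform signs, $M_3=M_1M_2$ and $M=[M_1,M_2,M_3]^\T$. With independent standard Gaussian noises $Z$ and $Z'$, let
\[
X=tM+Z,\qquad Y=\sqrt{3/2}\;tM_3+Z'.
\]
Here $L=\R^3$, and $\Lambda=t^2\operatorname{diag}(1,1,-1/2)$ is indefinite. Nevertheless, $X\suff_M Y$ for every $t\ge120$. Every Blackwellian PID then has $UI_Y=0$, although it has $UI_Y>0$ on the Gaussian triple with the same covariance matrix.
\end{proof}

Intuitively, the first two coordinates of $X$ give a second, nonlinear view of $M_3$. Appendix~\ref{app_misc} verifies the example and shows that $3/2$ cannot be increased.

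\subsection{For Which Messages is the Gaussian Criterion Exact?}\label{sec_when}

The answer depends on the directions that lead from a point of $\sampm$ into the convex hull of $\sampm$.

\begin{definition}[Chords]
A \emph{chord} of $\sampm$ based at $m_0\in\sampm$ is a vector
\begin{equation}\label{eq_chorddef}
v=\sum_{j=1}^n s_j(m_j-m_0),\qquad m_j\in\sampm,\quad s_j\ge0 .
\end{equation}
Let $C$ be the set of all chords, over all base points. The \emph{chord condition} is
\begin{equation}\label{eq_chord}
v^\T\Lambda v\ge0\qquad\text{for all }v\in C.
\end{equation}
\end{definition}

\begin{definition}[Covering and tame supports]
Let $W\subseteq L$ be the span of the directions of all line segments contained in $\sampm$, with $W=\{0\}$ if there are none. We call $\sampm$ \emph{covering} if $(C\cup-C)+W$ is dense in $L$. We call $\sampm$ \emph{tame} if its orthogonal projection onto $W^\perp$ is uniformly discrete, i.e., the distances between distinct points of the projection are bounded away from zero.
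\end{definition}

Every uniformly discrete set is tame. So is every finite union of convex sets, since each convex piece projects to one point. This includes the support of any finite mixture of Gaussians, with degenerate components and point masses allowed.

\begin{theorem}[Scope of the Gaussian Criterion]\label{thm_main}
Let $M$ be any random vector.
\begin{enumerate}
\item[(a)] If $\sampm$ is covering, then for every pair of channels \eqref{eq_model}, $X\suff_M Y$ if and only if \eqref{eq_psd} holds.
\item[(b)] If $\sampm$ is tame and not covering, then there is a pair of channels \eqref{eq_model}, with $Y$ scalar, such that $X\suff_M Y$ and $\Lambda$ is indefinite on $L$.
\end{enumerate}
In particular, for a tame support, \eqref{eq_psd} characterizes Blackwell sufficiency if and only if the support is covering.
\end{theorem}

The proof is in Appendix~\ref{app_main}. Part (a), which contains Theorem~\ref{thm_old}, follows by comparing high moments of likelihood ratios. Part (b) rests on the next result, which allows infinite alphabets and places no bound on their diameter.

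\begin{proposition}[Simulation from the Chord Condition]\label{prop_sim}
Let $|\sampm|\ge2$, $\kappa\in(0,1]$ and $N:=\min\{|\sampm|,5^{\operatorname{rank}H_X}\}$, where $H_X\ne0$. Suppose that \eqref{eq_chord} holds, and that every difference $v$ of two distinct points of $\sampm$ satisfies
\begin{equation}\label{eq_gap}
\|H_Yv\|^2\le(1-\kappa)\|H_Xv\|^2,\qquad \|H_Xv\|\ge\frac{72}{\kappa}\sqrt{\log N}.
\end{equation}
Then $X\suff_M Y$.
\end{proposition}

A first attempt would be to decode $M$ from $X$ and draw a fresh sample of $Y$. For finite output alphabets and positive probabilities, small decoding errors can be corrected by inverting a matrix~\cite[Lem.~12]{ffht}. With Gaussian outputs, however, a decoding error produces an unbounded relative error in the tails. Our construction, given in Appendix~\ref{app_sim}, has three steps:
\begin{enumerate}
\item Generate each output $y$ only from inputs $x$ whose likelihood ratios are at least as decisive. The chord condition and Gaussian isoperimetry show that there are enough such inputs.
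\item Send the unused input mass to outputs where it is small under every message, using Kirszbraun's extension theorem.
\item Remove the remaining error with a countable mixture of such kernels.
\end{enumerate}

\subsection{Characterizing Sufficiency for Finite Alphabets}\label{sec_finite}

For $t>0$, let $X_t$ and $Y_t$ be the sources with gain matrices $tH_X$ and $tH_Y$ and unchanged noise. Taking $t=\sqrt n$ is equivalent to observing $n$ conditionally independent copies of each source.

\begin{theorem}[Sufficiency at High and Low Gain]\label{thm_gain}
\leavevmode
\begin{enumerate}
\item[(a)] If $\sampm$ is finite, the following are equivalent: the chord condition \eqref{eq_chord}; $X_t\suff_M Y_t$ for some $t>0$; and $X_t\suff_M Y_t$ for all sufficiently large $t$.
\item[(b)] For any $\sampm$, the following are equivalent: the Gaussian criterion \eqref{eq_psd}; $X_t\suff_M Y_t$ for all $t>0$; and $X_t\suff_M Y_t$ along a sequence $t\downarrow0$.
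\end{enumerate}
\end{theorem}

A proof is given in Appendix~\ref{app_gain}. For $\sampm=\{m_1,\dots,m_k\}$, condition \eqref{eq_chord} says that each of the $k$ matrices $[(m_j-m_i)^\T\Lambda(m_l-m_i)]_{j,l}$ is \emph{copositive}, i.e., its quadratic form is non-negative on the non-negative orthant.

\begin{remark}
Part (a) is a statement about Blackwell dominance in large samples. Mu et al.~\cite{mpst} characterized that order for generic bounded experiments with two states. Farooq et al.~\cite{ffht} gave sufficient and generically necessary conditions for finitely many states and outcomes; see also Haapasalo~\cite{haapasalo} for continuous outcomes. The moments in our necessity proof are the multivariate R\'enyi quantities of~\cite{mpst,ffht}. The sufficiency theorems of those two papers need bounded likelihood ratios and strict inequalities. Gaussian likelihood ratios are unbounded, and part (a) includes all cases of equality.
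\end{remark}

With Remark~\ref{rem_mmi}, the two theorems extend the reduction to the MMI-PID in~\cite{barrett,vs}.

\begin{corollary}[Reduction to the MMI-PID]
Consider any Blackwellian PID. If $\sampm$ is covering and $I(M;(X,Y))<\infty$, it equals the MMI-PID if and only if $\Lambda$ is positive or negative semidefinite on $L$. If $\sampm$ is finite and $\Lambda$ or $-\Lambda$ satisfies \eqref{eq_chord}, it equals the MMI-PID on $(M,X_t,Y_t)$ for all large $t$. If $\sampm$ is finite and neither does, both unique informations are positive for every $t>0$.
\end{corollary}

Condition \eqref{eq_psd} can be tested in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no such test decides sufficiency for all finite alphabets.

\begin{proposition}\label{prop_hard}
Given a finite list $\sampm$ of rational vectors and rational matrices $H_X,H_Y,\Sigma_{X|M},\Sigma_{Y|M}$, with the dimensions part of the input, deciding whether $X\suff_M Y$ is coNP-hard.
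\end{proposition}

The reduction is in Appendix~\ref{app_hard}.

\section{Examples}\label{sec_examples}

The covering property can often be read off from the structure of the message.

\begin{proposition}\label{prop_ex}
The support $\sampm$ is covering in each of the following cases:
\begin{enumerate}
\item[(i)] some point of $\sampm$ lies in the relative interior of its convex hull, as happens whenever $M$ has a density;
\item[(ii)] the coordinates of $M$ are independent;
\item[(iii)] $\dim L\le2$.
\end{enumerate}
An affinely independent set of four or more points is not covering.
\end{proposition}

This is proved in Appendix~\ref{app_misc}. The Gaussian criterion is therefore exact for independent bits or counts, for planar constellations, and for all messages with at most three values. It is not exact for one-hot labels with four or more classes. Our counterexample is smallest possible in both alphabet size and message dimension.

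\begin{remark}\label{rem_tame}
Tameness cannot simply be deleted from Theorem~\ref{thm_main}(b). The set
\[
\sampm=\bigl\{(s,0,0),\ (0,s,1): s\in\{0,1,\tfrac12,\tfrac13,\dots\}\bigr\}
\]
is not covering, yet the Gaussian criterion is exact for it (see Appendix~\ref{app_misc}).
\end{remark}

\section{Summary and Open Questions}\label{sec_summary}

The criterion of~\cite{ht,vs} extends to every message with covering support, and among tame supports it extends no further. For finite alphabets it describes sufficiency at vanishing gain, while the chord condition describes sufficiency at large gain.

Some questions remain. For which supports that are neither tame nor covering is the criterion exact? Remark~\ref{rem_tame} suggests that analytic continuation must enter the answer. For a finite alphabet, is the set of $t$ with $X_t\suff_M Y_t$ always an interval? We have not optimized the constant in \eqref{eq_gap}, and we do not know the smallest gain at which the counterexample works.

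\appendices

\section{Proof of Theorem~\ref{thm_main}}\label{app_main}

In the appendices, $\gamma$ and $\varphi$ denote the standard Gaussian measure and density in the relevant dimension, and $\Phi$ is the standard normal distribution function. For a kernel $K$, let
\[
S_K:=\{m\in\R^{d_M}:K\circ\mathcal N(H_Xm,I)=\mathcal N(H_Ym,I)\}.
\]
Thus $X\suff_M Y$ means that $\sampm\subseteq S_K$ for some $K$.

\begin{lemma}\label{lem_nec}
For every kernel $K$:
\begin{enumerate}
\item[(i)] every chord $v$ of $S_K$ satisfies $v^\T\Lambda v\ge0$;
\item[(ii)] if a line meets $S_K$ in a set with an accumulation point, then it lies in $S_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $v$ as in \eqref{eq_chorddef}, with $m_0,\dots,m_n\in S_K$. Draw $X\sim\mathcal N(H_Xm_0,I)$ and then $Y'\sim K(\cdot|X)$. Let $\ell_j$ and $\ell_j'$ be the likelihood ratios of $m_j$ against $m_0$ in the $X$- and $Y$-channels, so that
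\[
\ell_j(x)=\exp\bigl(\ip{H_X(m_j-m_0)}{x-H_Xm_0}-\tfrac12\|H_X(m_j-m_0)\|^2\bigr).
\]
For each Borel set $B$, both $\E[\ell_j(X)1_B(Y')]$ and $\E[\ell_j'(Y')1_B(Y')]$ equal $\mathcal N(H_Ym_j,I)(B)$. Hence $\ell_j'(Y')=\E[\ell_j(X)\mid Y']$.

For $\tau>0$, the function $u\mapsto\prod_ju_j^{-\tau s_j}$ is convex on $(0,\infty)^n$, being the exponential of a convex function. Conditional Jensen's inequality gives $\E\prod_j\ell_j'(Y')^{-\tau s_j}\le\E\prod_j\ell_j(X)^{-\tau s_j}$. Evaluating these Gaussian integrals,
\[
\tau^2\|H_Yv\|^2+\tau\sum_js_j\|H_Y(m_j-m_0)\|^2\le\tau^2\|H_Xv\|^2+\tau\sum_js_j\|H_X(m_j-m_0)\|^2 .
\]
Divide by $\tau^2$ and let $\tau\to\infty$.

(ii) For each Borel set $B$, the function
\[
m\mapsto\int K(B|x)\varphi(x-H_Xm)\,dx-\int_B\varphi(y-H_Ym)\,dy
\]
is real analytic, because Gaussian convolutions of bounded functions are. It vanishes on $S_K$, so the identity theorem makes it vanish on the line.
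\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(a)]
$(\Leftarrow)$ This is the usual linear construction~\cite{ht,vs}, and it works for every support. By \eqref{eq_psd}, $H_Xv\mapsto H_Yv$ is a well-defined linear contraction on $H_XL$. Extend it by zero on the orthogonal complement to a matrix $T$, and fix $m_0\in\sampm$. The kernel
\[
K(\cdot|x)=\mathcal N\bigl(H_Ym_0+T(x-H_Xm_0),\,I-TT^\T\bigr)
\]
satisfies $\sampm\subseteq m_0+L\subseteq S_K$.

$(\Rightarrow)$ Suppose $\sampm\subseteq S_K$. Let $v$ be a chord of $\sampm$ based at $m_0$, and let $w\in W$. Write $w$ as a finite sum $\sum_lw_l$, where $w_l$ is parallel to a segment in $\sampm$ through a point $z_l$. By Lemma~\ref{lem_nec}(ii), $z_l+\tau w_l\in S_K$ for every $\tau>0$. Therefore
\[
v+\sum_l\tau^{-1}(z_l+\tau w_l-m_0)
\]
is a chord of $S_K$. It converges to $v+w$ as $\tau\to\infty$. By Lemma~\ref{lem_nec}(i), the quadratic form of $\Lambda$ is non-negative on $C+W$, and hence also on $-C+W$. The union of these sets is dense in $L$, which proves \eqref{eq_psd}.
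\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(b)]
Let $\Pi$ be the orthogonal projection onto $W^\perp$, and let $\Gamma\subsetneq L$ be the closure of $(C\cup-C)+W$. The set $\Gamma$ is closed under multiplication by real scalars and under translation by $W$. We can therefore choose a unit vector $u\in L\cap W^\perp$ with $\pm u\notin\Gamma$. By compactness,
\[
c:=\max\{|\ip uv|:v\in\Gamma,\ \|v\|\le1\}<1 .
\]
Choose $\beta>1$ with $\beta c<1$, and put $H_X=t\Pi$ and $H_Y=t\beta u^\T$. For any chord $v$ we have $\Pi v\in\Gamma$, so
\[
\|H_Yv\|=t\beta|\ip u{\Pi v}|\le\beta c\,\|H_Xv\| .
\]
Both channels depend on $m$ only through $\Pi m$. The set $\Pi\sampm$ is uniformly discrete, and it has at least two points because $u\in\Pi L$. Its chords are the projections of the chords of $\sampm$. Thus, for large $t$, Proposition~\ref{prop_sim} applies to the message $\Pi M$ with $\kappa=1-\beta^2c^2$, and $X\suff_M Y$.

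Finally, $u^\T\Lambda u=t^2(1-\beta^2)<0$, whereas $v^\T\Lambda v>0$ for any chord with $\Pi v\ne0$. So $\Lambda$ is indefinite on $L$.
\end{proof}

\section{Proof of Proposition~\ref{prop_sim}}\label{app_sim}

We use the bound $1-\Phi(s)\le\frac12e^{-s^2/2}$ for $s\ge0$, and two classical theorems.
\begin{itemize}
\item \emph{Gaussian isoperimetry}~\cite{borell,st}: if $A$ is closed and $\gamma(A)\ge\Phi(a)$, then $\gamma\{z:\operatorname{dist}(z,A)\le s\}\ge\Phi(a+s)$ for all $s\ge0$.
\item \emph{Kirszbraun's theorem}~\cite{kirszbraun}: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant.
\end{itemize}

\subsection{Notation and Preliminary Estimates}

By \eqref{eq_gap}, $\sampm$ is countable. List its points as $m_i$, and put
\[
\mu_i=H_Xm_i,\quad\nu_i=H_Ym_i,\quad a_{ij}=\mu_j-\mu_i,\quad b_{ij}=\nu_j-\nu_i,\quad r_{ij}=\|a_{ij}\| .
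\]
Let $p_i(x)=\varphi(x-\mu_i)$ and $q_i(y)=\varphi(y-\nu_i)$. For a non-negative function $k(y|x)$, write $(kp)(y)=\int k(y|x)p(x)\,dx$. Set
\[
\epsilon=\frac\kappa6,\quad R=12\sqrt{\log N},\quad\Delta=\frac R\epsilon,\quad\eta=\frac1{100},\quad w_{ij}=e^{-R\epsilon r_{ij}/18}=N^{-8r_{ij}/\Delta}.
\]
Since $N\ge2$, we have $R>8$. For $i\ne j$, \eqref{eq_gap} says that $\epsilon r_{ij}\ge R$ and $\|b_{ij}\|^2\le(1-6\epsilon)r_{ij}^2$.

The open balls of radius $\Delta/2$ around the $\mu_j$ are disjoint. Comparing volumes in the range of $H_X$, for each $i$ and each integer $n\ge1$ the number of $j$ with $n\Delta\le r_{ij}<(n+1)\Delta$ is at most $\min\{|\sampm|,(2n+3)^{\operatorname{rank}H_X}\}\le N^n$. Hence
\begin{equation}\label{eq_w}
\sum_{j\ne i}w_{ij}\le\sum_{n\ge1}N^{-7n}\le\eta .
\end{equation}

Define the closed, convex, symmetric sets
\[
A_i=\{u:|\ip{a_{ij}}u|\le\epsilon r_{ij}^2\ \ \forall j\},\qquad B_i=\{z:|\ip{b_{ij}}z|\le\epsilon r_{ij}^2\ \ \forall j\},
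\]
and the distances $d_i(x)=\operatorname{dist}(x-\mu_i,A_i)$ and $g_i(y)=\operatorname{dist}(y-\nu_i,B_i)$.

\begin{lemma}\label{lem_tail}
We have $\gamma(A_i)\ge1-\eta$. For every $s>0$,
\[
\int_{\{d_i\ge s\}}e^{d_i^2/2}p_i\le\eta e^{-Rs/2},\qquad\int_{\{g_i\ge s\}}e^{g_i^2/2}q_i\le\eta e^{-Rs/2}.
\]
The same integrals over $\{d_i>0\}$ and $\{g_i>0\}$ are at most $\eta$.
\end{lemma}

\begin{proof}
By a union bound, the complements of $A_i$ and $B_i$ each have Gaussian measure at most
\[
\sum_{j\ne i}e^{-\epsilon^2r_{ij}^2/2}\overset{(a)}{\le}\sum_{j\ne i}w_{ij}^9\overset{(b)}{\le}\eta e^{-4R^2/9},
\]
where (a) uses $\epsilon r_{ij}\ge R$, and (b) uses \eqref{eq_w} and $w_{ij}\le e^{-R^2/18}$. This proves the first claim. Since $R>8$, we also have
\[
1-\Phi(R/2)\ge\varphi(R/2+1)\ge\varphi(5R/8)\ge\tfrac13e^{-R^2/5},
\]
so both $A_i$ and $B_i$ have measure at least $\Phi(R/2)$.

By isoperimetry, $d_i$ under $p_i$ and $g_i$ under $q_i$ are stochastically dominated by $\max\{Z-R/2,0\}$, where $Z$ is standard normal. The function $r\mapsto e^{r^2/2}1\{r\ge s\}$ is non-decreasing on $[0,\infty)$. Each integral is therefore at most
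\[
\int_s^\infty e^{r^2/2}\varphi(r+R/2)\,dr=\frac{\varphi(R/2)}{R/2}\,e^{-Rs/2}\le\eta e^{-Rs/2}.
\]
Letting $s\downarrow0$ gives the last claim.
\end{proof}

Next, fix $x$ and write $x-\mu_i=\alpha_i+\xi_i$, where $\alpha_i\in A_i$ and $\|\xi_i\|=d_i(x)$. Then $\xi_i-\xi_j=a_{ij}-\alpha_i+\alpha_j$. Taking the inner product with $a_{ij}$ shows that
\begin{equation}\label{eq_xi}
\|\xi_i-\xi_j\|\ge(1-2\epsilon)r_{ij}\ge\tfrac23r_{ij}.
\end{equation}
In particular $d_i(x)+d_j(x)\ge\frac23r_{ij}$, so only finitely many of the $d_j(x)$ lie below any given bound. Their minimum is thus attained, at an index that we call \emph{nearest} to $x$, and
\begin{equation}\label{eq_near}
d_j(x)\ge r_{ij}/3\qquad\text{if $i$ is nearest to $x$ and }j\ne i .
\end{equation}

\subsection{Matching Outputs to Inputs}

\begin{lemma}\label{lem_match}
Let $f_i$ be probability densities with $f_i\le2q_i$. There are measurable functions $k_i(y|x)\ge0$ such that
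\[
k_ip_i=f_i,\qquad k_ip_j\le2w_{ij}q_j\quad(j\ne i),\qquad\sum_i\int k_i(y|x)\,dy\le\frac1{1-3\eta}\quad\text{for all }x .
\]
\end{lemma}

\begin{proof}
Consider the closed set
\[
E_i=\bigl\{(x,y):d_i(x)\le g_i(y),\ \ \ip{a_{ij}}{x-\mu_i}\le\ip{b_{ij}}{y-\nu_i}+2\epsilon r_{ij}^2\ \ \forall j\bigr\},
\]
and let $\pi_i(y)=\int1_{E_i}(x,y)p_i(x)\,dx$. We first show that
\begin{equation}\label{eq_pi}
\pi_i(y)\ge(1-\eta)e^{-g_i(y)^2/2}.
\end{equation}
Write $y-\nu_i=z_0+z$ with $z_0\in B_i$ and $\|z\|=g_i(y)$. We claim that some vector $u$ satisfies
\begin{equation}\label{eq_u}
\|u\|\le\|z\|,\qquad\ip{a_{ij}}u\le\ip{b_{ij}}z\quad\text{for all }j .
\end{equation}
By compactness of the ball, it suffices to treat a finite set $J$ of indices. If no such $u$ exists, the vector $(\ip{b_{ij}}z)_{j\in J}$ lies outside the closed convex set $\{(\ip{a_{ij}}u)_{j\in J}:\|u\|\le\|z\|\}+[0,\infty)^J$. Strict separation gives coefficients $s_j\ge0$ with
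\[
\Bigl\langle\sum_js_jb_{ij},z\Bigr\rangle<-\|z\|\,\Bigl\|\sum_js_ja_{ij}\Bigr\| .
\]
This contradicts the Cauchy--Schwarz inequality, since the chord condition gives $\|\sum_js_jb_{ij}\|\le\|\sum_js_ja_{ij}\|$. So \eqref{eq_u} holds.

By \eqref{eq_u} and the definitions of $A_i$ and $B_i$, every $x\in\mu_i+u+A_i$ has $(x,y)\in E_i$. As $A_i$ is symmetric,
\[
\pi_i(y)\ge\gamma(u+A_i)=e^{-\|u\|^2/2}\int_{A_i}\cosh\ip u\alpha\,\gamma(d\alpha)\ge e^{-\|u\|^2/2}\gamma(A_i),
\]
which proves \eqref{eq_pi}.

Now define $k_i(y|x)=f_i(y)1_{E_i}(x,y)/\pi_i(y)$, so that $k_ip_i=f_i$. For $(x,y)\in E_i$ and $j\ne i$,
\begin{align*}
\log\frac{p_j(x)q_i(y)}{p_i(x)q_j(y)}&=\ip{a_{ij}}{x-\mu_i}-\ip{b_{ij}}{y-\nu_i}-\tfrac12\bigl(r_{ij}^2-\|b_{ij}\|^2\bigr)\\
&\le2\epsilon r_{ij}^2-3\epsilon r_{ij}^2\le-Rr_{ij}\le\log w_{ij}.
\end{align*}
It follows that $k_ip_j\le w_{ij}f_iq_j/q_i\le2w_{ij}q_j$.

For the last property, fix $x$ and let $i$ be nearest to it. By \eqref{eq_pi}, for every $j$,
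\[
(1-\eta)\int k_j(y|x)\,dy\le\int_{\{g_j\ge d_j(x)\}}e^{g_j^2/2}f_j .
\]
For $j=i$, splitting the domain into $\{g_i=0\}$ and $\{g_i>0\}$ bounds the right side by $1+2\eta$. For $j\ne i$, \eqref{eq_near} and Lemma~\ref{lem_tail} bound it by $2\eta e^{-Rr_{ij}/6}\le2\eta w_{ij}$. Summing with \eqref{eq_w},
\[
\sum_j\int k_j(y|x)\,dy\le\frac{1+2\eta+2\eta^2}{1-\eta}\le\frac1{1-3\eta}.\qedhere
\]
\end{proof}

\subsection{Placing the Unused Mass}

\begin{lemma}\label{lem_rest}
There is a Markov kernel whose density $k_*$ satisfies $k_*(y|x)\le3e^{d_j(x)^2/2}q_j(y)$ for all $x$, $y$ and $j$.
\end{lemma}

\begin{proof}
The function $h(x,y)=\inf_je^{d_j(x)^2/2}q_j(y)$ is measurable, and integrable in $y$. It suffices to prove $\int h(x,y)\,dy\ge1/3$ for every $x$, since we may then normalize $h$.

Fix $x$, and abbreviate $d_j=d_j(x)$. By \eqref{eq_xi} and $1-6\epsilon\le(1-2\epsilon)^3$, the points $\xi_j$ are distinct and
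\[
\|\nu_i-\nu_j\|\le\sqrt{1-2\epsilon}\,\|\xi_i-\xi_j\| .
\]
Extend the map $\xi_j\mapsto\nu_j$ by Kirszbraun's theorem, and let $y_0$ be its value at the origin. The vectors $c_j=y_0-\nu_j$ then satisfy $\|c_j\|^2\le(1-2\epsilon)d_j^2$. Consequently,
\[
e^{d_j^2/2}q_j(y_0+z)\ge\varphi(z)\exp\bigl(\epsilon d_j^2-\ip{c_j}z\bigr),
\]
and so
\[
\int h(x,y)\,dy\ge\gamma\{z:\ip{c_j}z\le\epsilon d_j^2\ \ \forall j\}.
\]
Since $\|c_j\|\le d_j$, the $j$th constraint fails with probability at most $\frac12e^{-\epsilon^2d_j^2/2}$. For a nearest index $i$, this is at most $1/2$. For $j\ne i$, \eqref{eq_near} bounds it by $\frac12e^{-\epsilon^2r_{ij}^2/18}\le w_{ij}/2$. The integral is therefore at least $(1-\eta)/2\ge1/3$.
\end{proof}

\begin{lemma}\label{lem_approx}
For any probability densities $f_j\le2q_j$, there is a Markov kernel with density $K$ such that $|Kp_j-f_j|\le q_j/2$ for all $j$.
\end{lemma}

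\begin{proof}
Take the $k_i$ from Lemma~\ref{lem_match}, and put
\[
k=(1-3\eta)\sum_ik_i,\qquad\rho(x)=1-\int k(y|x)\,dy\in[0,1],\qquad K=k+\rho\,k_* .
\]
Then $K$ is a Markov kernel. By Lemma~\ref{lem_match}, \eqref{eq_w} and $w_{ij}=w_{ji}$,
\[
(1-3\eta)f_j\le kp_j\le f_j+2\eta q_j .
\]
Integrating the lower bound gives $\int\rho p_j\le3\eta$. Thus
\[
0\le(\rho k_*)p_j\overset{(a)}{\le}3q_j\int\rho\,e^{d_j^2/2}p_j\overset{(b)}{\le}3(3\eta+\eta)q_j,
\]
where (a) is Lemma~\ref{lem_rest}, and (b) splits the domain into $\{d_j=0\}$ and $\{d_j>0\}$ and applies Lemma~\ref{lem_tail}. Altogether, $-6\eta q_j\le Kp_j-f_j\le14\eta q_j$.
\end{proof}

\subsection{Removing the Error}

\begin{proof}[Proof of Proposition~\ref{prop_sim}]
We use successive approximation, as in the proof of the open mapping theorem. Start with $\zeta_j^{(0)}=0$ for all $j$. Suppose that $|\zeta_j^{(n)}|\le q_j/2$ and $\int\zeta_j^{(n)}=0$. Then $f_j=q_j+2\zeta_j^{(n)}$ is a probability density bounded by $2q_j$. Let $K_n$ be the kernel that Lemma~\ref{lem_approx} gives for these densities, and define
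\[
\zeta_j^{(n+1)}=q_j+2\zeta_j^{(n)}-K_np_j .
\]
This function again has integral zero and absolute value at most $q_j/2$, so the construction continues. The mixture $K=\sum_{n\ge0}2^{-n-1}K_n$ is a Markov kernel, and for every $j$,
\[
Kp_j=q_j+\sum_{n\ge0}\bigl(2^{-n}\zeta_j^{(n)}-2^{-n-1}\zeta_j^{(n+1)}\bigr)=q_j .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm_gain}}\label{app_gain}

\begin{proof}[Proof of part (a)]
Changing the gain multiplies $\Lambda$ by $t^2$. By Lemma~\ref{lem_nec}(i), sufficiency at any one gain implies \eqref{eq_chord}. It remains to show that \eqref{eq_chord} implies sufficiency for all large $t$. To obtain the strict gap required by Proposition~\ref{prop_sim}, we split off a component common to the two channels.

Translate the message so that $0\in\sampm\subseteq L$, and let
\[
L_0=\{v\in L:v^\T\Lambda v'=0\ \text{ for all }v'\in L\}.
\]
Suppose that a difference $v=m_1-m_0$ of two messages has $v^\T\Lambda v=0$. For $m\in\sampm$ and $s>0$, both $v+s(m-m_0)$ and $-v+s(m-m_1)$ are chords. Applying \eqref{eq_chord}, dividing by $s$ and letting $s\downarrow0$ gives
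\[
v^\T\Lambda(m-m_0)\ge0\ge v^\T\Lambda(m-m_1).
\]
The two outer terms differ by $v^\T\Lambda v=0$, so both vanish. Hence $v\in L_0$. In other words, $v^\T\Lambda v>0$ for every difference of messages outside $L_0$.

Let $\Pi_X$ and $\Pi_Y$ be the orthogonal projections onto $H_XL_0$ and $H_YL_0$. We have
\[
\ip{H_Xv}{H_Xm}=\ip{H_Yv}{H_Ym}\qquad(v\in L_0,\ m\in L).
\]
It follows that $U:H_Xv\mapsto H_Yv$ is a well-defined isometry from $H_XL_0$ onto $H_YL_0$, and that $U\Pi_XH_Xm=\Pi_YH_Ym$ for $m\in L$. Thus $U\Pi_XX_t$ and $\Pi_YY_t$ have the same law given $M$.

The remaining components $(I-\Pi_X)X_t$ and $(I-\Pi_Y)Y_t$ are channels with standard Gaussian noise on the orthogonal complements. Their gain matrices are $tH_X'$ and $tH_Y'$, where $H_X'=(I-\Pi_X)H_X$ and $H_Y'=(I-\Pi_Y)H_Y$. Both matrices vanish on $L_0$, and
\[
\|H_X'v\|^2-\|H_Y'v\|^2=v^\T\Lambda v\qquad(v\in L).
\]
Keep one message from each class modulo $L_0$. If there is only one class, $(I-\Pi_Y)Y_t$ is pure noise and can be generated directly. Otherwise, the representatives satisfy the chord condition, and their finitely many nonzero differences $v$ satisfy $v^\T\Lambda v>0$. For all large $t$, Proposition~\ref{prop_sim} applies with $\kappa=\min_vv^\T\Lambda v/\|H_X'v\|^2$. It simulates $(I-\Pi_Y)Y_t$ from $(I-\Pi_X)X_t$.

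Given $M$, the two components of each source are independent. Adding $U\Pi_XX_t$ to the simulated component therefore simulates $Y_t$.
\end{proof}

\begin{proof}[Proof of part (b)]
Under \eqref{eq_psd}, the linear construction in Appendix~\ref{app_main} works at every gain. Conversely, suppose that sufficiency holds along a sequence $t\downarrow0$. Write $v\in L$ as a finite sum $\sum_ju_jm_j$ with $m_j\in\sampm$ and $\sum_ju_j=0$. Markov kernels contract the total variation norm of signed measures, so along this sequence
\[
\Bigl\|\sum_ju_j\varphi(\cdot-tH_Ym_j)\Bigr\|_{L^1}\le\Bigl\|\sum_ju_j\varphi(\cdot-tH_Xm_j)\Bigr\|_{L^1}.
\]
In $L^1$ we have $\varphi(x-ta)=\varphi(x)+t\ip ax\varphi(x)+o(t)$. Dividing by $t$ and passing to the limit gives $\sqrt{2/\pi}\,\|H_Yv\|\le\sqrt{2/\pi}\,\|H_Xv\|$, which is \eqref{eq_psd}.
\end{proof}

\section{Proof of Proposition~\ref{prop_hard}}\label{app_hard}

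\begin{proof}
Take a graph on $n$ vertices, with adjacency matrix $G$ and independence number $\alpha$, and an integer $1\le\lambda\le n$. Deciding whether $\alpha\le\lambda$ is coNP-complete~\cite{karp}. The Motzkin--Straus theorem~\cite{ms} states that the minimum of $x^\T(I+G)x$ over probability vectors is $1/\alpha$. This gives a standard copositive description of $\alpha$~\cite{dkp}, which we modify so that only one base point matters.

Replace each vertex by four mutually non-adjacent copies, joining copies of adjacent vertices. Let $G'$ be the new adjacency matrix, of size $d=4n$. With $e_i$ the standard basis vectors and $\mathbf 1$ the all-ones vector, put
\[
F=\lambda(4I+G')-\mathbf 1\mathbf 1^\T,\qquad\sampm=\{0,e_1,\dots,e_d\}.
\]

The chords based at $0$ are the vectors $s\ge0$. Let $x\in\R^n$ list the sums of $s$ over the groups of four copies. Then $s^\T G's=x^\T Gx$ and $4\|s\|^2\ge\|x\|^2$, with equality when $s$ is constant on each group. Hence $s^\T Fs\ge0$ for all $s\ge0$ if and only if $\alpha\le\lambda$.

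Every nonzero chord based at $e_i$ is a positive multiple of some $v=s-e_i$ with $s\ge0$, $s_i=0$ and $\mathbf 1^\T s\le1$. Since $(G's)_i\le1$,
\begin{equation}\label{eq_F}
v^\T Fv=\lambda\bigl(4+4\|s\|^2+s^\T G's-2(G's)_i\bigr)-(1-\mathbf 1^\T s)^2\ge2\lambda-1\ge1 .
\end{equation}
So $F$ satisfies the chord condition if and only if $\alpha\le\lambda$. Up to sign, every difference of distinct messages is one of the vectors in \eqref{eq_F}.

The operator norm of $F$ is at most $\lambda(4+d)+d\le12n^2<d^2$. With $\tau=144^2d^3$, we may therefore define unwhitened channels by
\[
H_X=H_Y=I,\qquad\Sigma_{X|M}=(\tau d^2)^{-1}I,\qquad\Sigma_{Y|M}=\tau^{-1}(d^2I-F)^{-1}.
\]
These rational matrices can be computed in polynomial time, and $\Lambda=\tau F$. After whitening, each difference $v$ of distinct messages has
\[
\tau d^2\le\|H_Xv\|^2\le2\tau d^2,\qquad v^\T\Lambda v\ge\tau .
\]
Thus \eqref{eq_gap} holds with $\kappa=1/(2d^2)$, because $(72/\kappa)^2\log(d+1)\le144^2d^5=\tau d^2$. By Proposition~\ref{prop_sim} and Lemma~\ref{lem_nec}(i), $X\suff_M Y$ if and only if $\alpha\le\lambda$.
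\end{proof}

\section{Miscellaneous Derivations}\label{app_misc}

\subsection{Details of the Counterexample}

More generally, let $Y=\beta tM_3+Z'$. From any of the four messages, the other three are obtained by changing two signs. Hence, at every base point, the chords satisfy
\[
(|v_1|,|v_2|,|v_3|)=2(s_2+s_3,\ s_1+s_3,\ s_1+s_2),\qquad s_1,s_2,s_3\ge0 .
\]
This gives $|v_3|\le|v_1|+|v_2|$ and so $\|v\|^2\ge\frac32v_3^2$, with equality when $s_1=s_2$ and $s_3=0$. The chord condition therefore holds exactly when $\beta^2\le3/2$. By Lemma~\ref{lem_nec}(i), sufficiency fails at every gain if $\beta^2>3/2$.

For $\beta^2=3/2$, each difference of distinct messages has $\|H_Xv\|^2=8t^2$ and $\|H_Yv\|^2\le6t^2$. Proposition~\ref{prop_sim} applies with $\kappa=1/4$ and $N=4$ once $t\sqrt8\ge288\sqrt{\log4}$, which holds for $t\ge120$.

\subsection{Proof of Proposition~\ref{prop_ex}}

(i) The chords based at a relative interior point of the convex hull fill $L$. If $M$ has a density, such a point of $\sampm$ exists, because the boundary of a convex set has Lebesgue measure zero.

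(ii) The support is a product of subsets of $\R$, and $L$ is spanned by the coordinates that take at least two values. Fix two values in each such coordinate. Given $v\in L$, let $m_0$ take the smaller value where $v_i\ge0$ and the larger value where $v_i<0$. Changing one coordinate of $m_0$ at a time expresses $v$ as a chord based at $m_0$.

(iii) Every $v\in L$ is a combination of at most three messages, with coefficients summing to zero. For either $v$ or $-v$, at most one coefficient is negative, and that vector is a chord.

Finally, let $\sampm$ consist of $k\ge4$ affinely independent points. Then $W=\{0\}$, and each $v\in L$ has unique zero-sum coefficients, which depend continuously on $v$. A vector in $C\cup-C$ has at most one negative coefficient or at most one positive coefficient. Hence $m_1+m_2-m_3-m_4$ is outside the closure of $C\cup-C$. \hfill$\square$

\subsection{Explanation of Remark~\ref{rem_tame}}

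Here $L=\R^3$ and $W=\{0\}$. Chords based at $(s,0,0)$ satisfy $|v_2|\le|v_3|$, and chords based at $(0,s,1)$ satisfy $|v_1|\le|v_3|$. So $(1,1,0)$ is outside the closure of $C\cup-C$, and $\sampm$ is not covering.

Now suppose that $\sampm\subseteq S_K$. By Lemma~\ref{lem_nec}(ii), $S_K$ contains both lines $\{(s,0,0):s\in\R\}$ and $\{(0,s,1):s\in\R\}$. Their union is covering, since its segments span the first two coordinates and $(0,0,1)$ is a chord. Theorem~\ref{thm_main}(a), applied to a message supported on this union, gives \eqref{eq_psd}.

\end{document}
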